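# Optimal Robustness of Barrier-Based Model Predictive Control for Stable Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best robustness that model predictive control can obtain from the choice of a barrier function is determined exactly, for open-loop stable linear plants with time-invariant compact convex input constraints. The quadratic cost and the small-signal controller are fixed, and gains are measured uniformly over constant offsets. The infimum of the closed-loop $l_2$ gain over self-concordant barriers equals a minimax of $H_\infty$ norms of linear loops, taken over paths from the small-signal gain to zero. Its reciprocal is the supremum of the margins against unstructured uncertainty. The optimum is approached by reshaping any given barrier outside a ball of radius $\rho\to0$. If the barrier may couple all inputs and an optimal path of positive finite value exists, the excess gain is $O(1/\ln(1/\rho))$, and this order is sharp. Examples show that hard constraints and logarithmic barriers can miss the optimum by an unbounded factor.

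## I. Introduction

Model predictive control (MPC) handles input constraints by solving a convex program at each sample. The resulting feedback is nonlinear, and it can be far less robust than the linear controller with which it agrees for small signals. In this paper we determine how much robustness can be obtained by designing the barrier in barrier-based MPC.

Integral quadratic constraints [1] give sufficient conditions for robust stability of input-constrained MPC through Zames–Falb multipliers [2], [3]. An exact analysis faces several obstacles. The Zames–Falb test is not necessary for absolute stability [4]. Stability of every linearization is not sufficient, because the discrete-time Kalman conjecture fails for second-order plants [5]. Global asymptotic stability of a given input-constrained MPC is undecidable [6].

Preserving the robustness of a linear design is also an established goal of anti-windup. Internal model control achieves it for unweighted additive uncertainty [7], but not for general uncertainty structures, where sufficient conditions are known [8]. A trade-off between robustness and small-signal recovery is identified in [9]. Scheduling linear controllers by signal size is a familiar way to respect input bounds [10], [11].

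Barrier-based MPC was introduced in [12] and developed in [13]. Petsagkourakis, Heath, Carrasco and Theodoropoulos [14] showed that the curvature of the barrier tightens the slope restriction of the controller, and so improves the margins certified by multipliers. A systematic derivation of their multipliers is given in [15]. These conditions are sufficient only, and their slope bound uses just the least curvature of the barrier. They leave open which margins a barrier can actually deliver.

We answer this question for stable plants and time-invariant compact convex input constraints, with stability required uniformly over constant offsets. For a fixed quadratic cost and small-signal gain, Theorem VII.1 states that

$$
\inf_{\text{barriers}}\ (\text{nonlinear } l_2\text{ gain})\;=\;\inf_{\text{paths}}\ \sup_{\text{gains on the path}}\ (\text{linear } H_\infty\text{ norm}).
$$

The paths join the small-signal gain to zero through the gains that barrier curvature can produce. For barriers with one term per coordinate of a box, the right-hand side is the value that the Kalman conjecture would predict. For an internal model structure, it is the best value attainable by any causal constrained controller with the same small-signal behavior. There is a price: the original barrier is retained only near the origin, and Theorem VII.2 determines how small that region must be in the worst case.

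The main tool is a stability criterion for maps that are nearly linear on every ball. On any signal, however fast, such a map acts as a slowly varying gain plus a residual of small energy. The treatment of the slowly varying gain follows classical frozen-time analysis [16], [17]. Varying a matrix slowly in the logarithm of the radius recalls the work of John [18], and the residual estimate is related to the commutator bounds of Rochberg and Weiss [19].

Sections II–IV give the notation, the problem and the background. Section V proves the lower bound. Section VI contains the stability criterion and the construction of barriers, and Section VII the main results. Examples are given in Section VIII and conclusions in Section IX.

## II. Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the $l_2$ norm is $\|\cdot\|$. Loop signals vanish for $k<0$. $\mathbf{RH}_\infty$ is the set of proper real rational matrices whose poles lie in the open unit disc. $A^*$ is the conjugate transpose of $A$, and $\operatorname{Lip}a$ is the Lipschitz constant of $a$. The letter $C$ denotes a constant whose value may change between occurrences.

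## III. Formulation of Barrier MPC

After elimination of the predicted states, the planned input sequence is $U_k=\phi(\theta_k)\in\mathbb R^n$, where

$$
\phi(\theta)=\arg\min_U\ \tfrac12U^THU-\theta^TU+\Phi(U),\qquad H\succ0. \tag{1}
$$

Here $\theta$ is linear in the state estimate, and $\Phi=\mu B$ is the weighted barrier. We partition $U=(U^1,\dots,U^q)$ and take the constraint set to be $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_q$. Each $\mathcal U_i\subset\mathbb R^{n_i}$ is compact and convex, with the origin in its interior.

**Definition 1.** $\mathcal B$ is the set of functions $\Phi(U)=\sum_i\Phi_i(U^i)$ with the following properties. Each $\Phi_i$ is convex and $C^3$ on $\operatorname{int}\mathcal U_i$, tends to infinity at the boundary, and has $\Phi_i(0)=0$ and $\nabla\Phi_i(0)=0$. For some constant $c$, at all points and in all directions $v$,

$$
|D^3\Phi_i[v,v,v]|\le c\,(D^2\Phi_i[v,v])^{3/2},\qquad |D\Phi_i[v]|\le c\,(D^2\Phi_i[v,v])^{1/2}. \tag{2}
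$$

Equivalently, $\Phi=\mu B$ for some $\mu>0$ and some recentered $\vartheta$-self-concordant barrier $B$ that respects the partition. The Hessian is uniformly positive definite, since the Dikin ellipsoids lie in the bounded set $\mathcal U$ [20].

The choices $q=1$, one block per stage, and $q=n$ correspond to the general, staged and box cases of [14]. The choice $q=1$ is available for every $\mathcal U$, and allows the barrier to couple all inputs.

The plant, observer and uncertainty weights form a system $G=[G_{ij}]\in\mathbf{RH}_\infty$ with $G_{22}$ strictly proper. An uncertainty $\Delta$ maps $\zeta$ to $w$. Adding a constant offset to $\theta$, as a target for the input sequence does, can make any $\bar\theta\in\mathbb R^n$ a steady state. The deviations from it satisfy

$$
\zeta=G_{11}w+G_{12}\tilde U,\qquad \tilde\theta=G_{21}w+G_{22}\tilde U+d,\qquad \tilde U_k=\phi(\bar\theta+\tilde\theta_k)-\phi(\bar\theta). \tag{3}
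$$

The input $d$ tests internal stability.

**Definition 2.** The *gain* $\gamma(\Phi)\in[0,\infty]$ is the infimum of those $\gamma\ge0$ for which there is a constant $c$ such that

$$
\|\zeta\|\le\gamma\|w\|+c\|d\|,\qquad \|\tilde\theta\|\le c(\|w\|+\|d\|) \tag{4}
$$

for all $\bar\theta\in\mathbb R^n$ and all $w,d\in l_2$.

The *margin* $b(\Phi)$ is the supremum of those $b$ with the following property. For every causal $\Delta$ of gain at most $b$ for which the connection $w=\Delta\zeta+w_0$ is well posed, the map $(w_0,d)\mapsto(w,\tilde\theta)$ has finite gain, uniformly in $\bar\theta$. We set $b(\Phi)=0$ if there is no such $b$.

Uniformity in $\bar\theta$ corresponds to the finite-gain offset stability of [21]. As shown there, it is the property certified by Zames–Falb multipliers that do not use oddness.

Throughout, we fix an initial design $\Phi^0\in\mathcal B$ and put $D_0=\nabla^2\Phi^0(0)$. Its small-signal gain is $X_0=(H+D_0)^{-1}$. For small $\rho>0$ define

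$$
\mathcal B_0=\{\Phi\in\mathcal B:\nabla^2\Phi(0)=D_0\},\qquad
\gamma_\rho=\inf\{\gamma(\Phi):\Phi\in\mathcal B,\ \Phi=\Phi^0\text{ on }|U|\le\rho\}. \tag{5}
$$

## IV. Background

### A. Equivalent Feedback Structure

We use the loop transformation of [3], [14]. Let $\psi$ be the map (1) with $H$ replaced by $I$. It is the inverse of $U\mapsto U+\nabla\Phi(U)$, it acts block by block, and it is a diffeomorphism from $\mathbb R^n$ onto $\operatorname{int}\mathcal U$. By the optimality conditions, $U=\phi(\theta)$ is equivalent to

$$
U=\psi(p),\qquad p=\theta+(I-H)U. \tag{6}
$$

The Jacobian $\nabla\psi(p)=(I+\nabla^2\Phi(U))^{-1}$ lies in the compact convex set

$$
\mathcal E=\{\operatorname{diag}(Z_1,\dots,Z_q):Z_i\in\mathcal E_i\},\qquad \mathcal E_i=\{Z_i=Z_i^T\in\mathbb R^{n_i\times n_i}:0\preceq Z_i\preceq I\}.
$$

We write $Z^0=(I+D_0)^{-1}$.

### B. Linear Loops

Replacing $\psi$ by a matrix $Z\in\mathcal E$ gives $U=X(Z)\theta$ and, for $d=0$, $\zeta=T_Zw$, where

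$$
X(Z)=Z(I-Z+HZ)^{-1},\qquad T_Z=G_{11}+G_{12}X(I-G_{22}X)^{-1}G_{21}. \tag{7}
$$

The first inverse exists. Indeed, multiplying $(I-Z+HZ)y=0$ by $(Zy)^T$ gives $Zy=0$, and then $y=0$. If $Z=(I+D)^{-1}$ then $X(Z)=(H+D)^{-1}$, which is unconstrained MPC with additional input weight $D$. Also $X(0)=0$.

We call $Z$ *stabilizing* if $(I-G_{22}X(Z))^{-1}\in\mathbf{RH}_\infty$. Equivalently, the closed-loop state matrix $A_Z$, formed from a fixed stable realization of $G$ of order $n_x$, is Schur. Put $g(Z)=\|T_Z\|_\infty$ if $Z$ is stabilizing, and $g(Z)=\infty$ otherwise. The stabilizing set is relatively open in $\mathcal E$, and $g$ is continuous on it.

### C. Factorization and Semialgebraic Sets

The following facts are needed only for Remark 3 and Theorem VII.2.

**Theorem IV.1** (Fejér–Riesz [22]). A matrix trigonometric polynomial of degree at most $m$ that is positive semidefinite on the unit circle equals $F^*F$ there, for a matrix polynomial $F$ in $z^{-1}$ of degree at most $m$.

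**Theorem IV.2** ([23]). Two points in the same connected component of a semialgebraic set are joined in that set by a continuous semialgebraic path. For rational data, it is decidable whether two points lie in the same component.

The coordinates of such a path are piecewise monotone. It therefore has finite length and a Lipschitz parametrization.

## V. Properties of Barrier MPC

In this section we show that every barrier must pass through a connected family of linear gains.

**Definition 3.** A *path* is a map $\Gamma(\sigma)=\operatorname{diag}(\Gamma_1(\sigma_1),\dots,\Gamma_q(\sigma_q))$ on $[0,1]^q$, where each $\Gamma_i:[0,1]\to\mathcal E_i$ is continuous, with $\Gamma_i(0)=Z_i^0$ and $\Gamma_i(1)=0$. We set

$$
\gamma_\star=\inf_\Gamma\ \sup_{\sigma\in[0,1]^q}g(\Gamma(\sigma)). \tag{8}
$$

This number depends only on $G$, $H$, $D_0$ and the partition.

**Lemma V.1.** Let $\Phi\in\mathcal B_0$. Suppose there are finite $\gamma$ and $c$ such that every Jacobian $Z=\nabla\psi(p)$ is stabilizing, with $g(Z)\le\gamma$ and $\|(I-G_{22}X(Z))^{-1}\|_\infty\le c$. Then $\gamma_\star\le\gamma$.

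*Proof.* The set of Jacobians is the product of the sets $\mathcal Z_i=\nabla\psi_i(\mathbb R^{n_i})$. Each $\mathcal Z_i$ is path connected and contains $Z_i^0$.

Since $\psi_i$ is bounded, the divergence theorem shows that the mean of $\operatorname{tr}\nabla\psi_i$ over a ball of radius $R$ is $O(1/R)$. The Jacobians are positive semidefinite, so $0\in\overline{\mathcal Z_i}$.

By the uniform bound $c$ and the small-gain theorem, every point of the compact set $\prod_i\overline{\mathcal Z_i}$ is stabilizing. Hence, for any $\delta>0$, we have $g\le\gamma+\delta$ on a relative neighborhood of this set. Let $\Gamma_i$ run within $\mathcal Z_i$ from $Z_i^0$ to a point sufficiently close to $0$, and then along the segment to $0$. The image of $\Gamma$ lies in that neighborhood. ∎

**Theorem V.2.** Every $\Phi\in\mathcal B_0$ satisfies $\gamma(\Phi)\ge\gamma_\star$.

*Proof.* Suppose (4) holds, and fix $\bar\theta$. Since $G_{22}$ is strictly proper, the response of (3) on a finite horizon is a differentiable function of finitely many input samples. Replace $(w,d)$ by $(\alpha w,\alpha d)$, divide by $\alpha$, and let $\alpha\downarrow0$. Then let the horizon tend to infinity. This shows that the linearized loop satisfies (4) with the same constants.

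Its controller is $\nabla\phi(\bar\theta)=X(\nabla\psi(\bar p))$, with $\bar p$ given by (6). Every $\bar p\in\mathbb R^n$ arises in this way, so Lemma V.1 applies. ∎

## VI. Flat Nonlinearities for Barrier MPC

The converse requires a condition under which bounds for linear loops imply a bound for the nonlinear loop.

### A. A Stability Criterion

Let $\Sigma$ be a compact subset of a Euclidean space, and let $Z:\Sigma\to\mathcal E$ be Lipschitz. A *tolerance of size $\varepsilon_0$* is a function $\varepsilon:\Sigma\to(0,\varepsilon_0]$ with $\operatorname{Lip}\varepsilon\le\varepsilon_0$. We always take $\varepsilon_0\le1/4$. Constant tolerances suffice everywhere except in Theorem VII.2(b).

**Definition 4.** The map $\psi$ is *$\varepsilon$-flat along $Z$* if for every $\bar p$ there is a function $\sigma:(0,\infty)\to\Sigma$ such that, for all $r>0$,

$$
|\psi(\bar p+v)-\psi(\bar p)-Z(\sigma(r))v|\le\varepsilon(\sigma(r))\,r\qquad\text{for }|v|\le r, \tag{9}
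$$

$$
|\sigma(r')-\sigma(r)|\le\varepsilon(\sigma(r))\qquad\text{for }r/2\le r'\le2r. \tag{10}
$$

A *symbol* is a matrix function $a(\sigma,z)=\sum_{j\in\mathbb Z}a_j(\sigma)z^{-j}$, $|z|=1$, such that

$$
\sup|a_j|+\operatorname{Lip}a_j\le Ce^{-\alpha|j|}
$$

for some $C,\alpha>0$. Products and pointwise adjoints of symbols are symbols. Suppose a function of $(\xi,z)$ is real analytic near the product of a compact set and the unit circle. By Cauchy's estimates, it becomes a symbol when $\xi$ is a Lipschitz function of $\sigma$ with values in that compact set.

Let $(\sigma_k)_{k\in\mathbb Z}$ be a sequence in $\Sigma$, and put $\varepsilon_k=\varepsilon(\sigma_k)$. On $l_2(\mathbb Z)$ define

$$
([a]x)_k=\sum_ja_j(\sigma_k)x_{k-j},\qquad \|x\|_\pm^2=\sum_k\varepsilon_k^{\pm1}|x_k|^2 .
$$

These norms satisfy

$$
\|x\|_+\le\|x\|\le\|x\|_-,\qquad \|x\|_+\le\varepsilon_0\|x\|_-,\qquad |\langle x,y\rangle|\le\|x\|_+\|y\|_- .
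$$

**Lemma VI.1.** Let $a$ and $b$ be symbols. There are $\varepsilon_0$ and $C$ such that the following holds for every tolerance of size $\varepsilon_0$ and every sequence with $|\sigma_{k\pm1}-\sigma_k|\le\varepsilon_k$. The operators $[a]$ and $[a]^*$ are bounded by $C$ in each of the three norms. The operators $E=[a][b]-[ab]$ and $E=[a]^*-[a^*]$ satisfy

$$
\|Ex\|_-\le C\|x\|_+ . \tag{11}
$$

*Proof.* See Appendix A. ∎

It follows that any fixed product of such operators and their adjoints equals the operator of the product symbol, up to an error satisfying (11).

Suppose now that every $Z(\sigma)$ is stabilizing, so that $T=T_{Z(\sigma)}$ is a symbol. A Lipschitz function $\beta:\Sigma\to[0,\infty)$ is a *certified level* if

$$
\beta I-T^*T=W^*QW \tag{12}
$$

for some symbol $W$ and some Lipschitz matrix function $Q(\sigma)\succeq0$. Every constant $\beta>\max_\sigma g(Z(\sigma))^2$ is certified, with $W=(\beta I-T^*T)^{1/2}$ and $Q=I$.

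**Theorem VI.2.** Let $Z:\Sigma\to\mathcal E$ be Lipschitz with stabilizing values, and let $\beta$ be a certified level. There are $\varepsilon_0$ and $C$ such that, whenever $\Phi\in\mathcal B$ and $\psi$ is $\varepsilon$-flat along $Z$ for a tolerance of size $\varepsilon_0$,

$$
\gamma(\Phi)^2\le\max_{\sigma\in\Sigma}\big(\beta(\sigma)+C\varepsilon(\sigma)\big).
$$

*Proof.* Fix an operating point, inputs $w,d\in l_2$ and a horizon $\tau$. The constants below do not depend on these, on $\Phi$, or on $\varepsilon$. Let $P$ denote truncation to $k\le\tau$, and put $M=G_{22}+I-H$. By (3) and (6),

$$
\tilde p=G_{21}w+d+M\tilde U,\qquad \tilde U_k=\psi(\bar p+\tilde p_k)-\psi(\bar p).
$$

*Step 1: a slowly varying gain.* Put $x=P\tilde p$. If $x\ne0$, define its envelope and the associated parameters by

$$
r_k=\max_j2^{-|k-j|}|x_j|,\qquad \sigma_k=\sigma(r_k).
$$

Then $r_k\ge|x_k|$ and $1/2\le r_{k+1}/r_k\le2$. Hence (10) gives $|\sigma_{k\pm1}-\sigma_k|\le\varepsilon_k$, and in particular $\varepsilon_k\le2^{|k-j|}\varepsilon_j$. By (9),

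$$
P\tilde U=[Z]x+e,\qquad \|e\|_-^2\le\sum_k\varepsilon_kr_k^2\le\sum_{k,j}4^{-|k-j|}\varepsilon_k|x_j|^2\le3\|x\|_+^2 . \tag{13}
$$

If $x=0$, take any constant sequence $\sigma_k$ and $e=0$. The sequence $\sigma_k$ depends on the whole truncated trajectory, but from now on it is fixed.

*Step 2: internal stability.* Since $I-MZ=(I-G_{22}X)(I-Z+HZ)$, the function $S=(I-MZ)^{-1}$ is a symbol and $[S]$ is causal. Moreover $T=G_{11}+G_{12}ZSG_{21}$. By causality,

$$
P(I-[M][Z])x=P(G_{21}w+d+Me).
$$

Apply $P[S]$ and use $P[S]P=P[S]$. Lemma VI.1 and (13) give

$$
x=P[S](G_{21}w+d)+e',\qquad \|e'\|_-\le C\|x\|_+ . \tag{14}
$$

Thus $\|x\|_+\le C(\|w\|_++\|d\|_+)+C\varepsilon_0\|x\|_+$. For small $\varepsilon_0$ the last term can be absorbed, so that

$$
\|x\|_++\|e\|_-+\|e'\|_-\le C(\|w\|_++\|d\|_+). \tag{15}
$$

Now (13) and (14) bound $\|x\|$ and $\|P\tilde U\|$ by $C(\|w\|+\|d\|)$. By (6), the same holds for $\|P\tilde\theta\|$.

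*Step 3: the gain.* Substitute (13) and (14) into the equation for $\zeta$. By Lemma VI.1 and (15),

$$
P\zeta=P\big([T]w+e''+[G_{12}ZS]d\big),\qquad \|e''\|_-\le C(\|w\|_++\|d\|_+).
$$

By (12), the operator $[T]^*[T]+[W]^*[Q][W]-[\beta I]$ satisfies (11). Since $[Q]$ is positive semidefinite,

$$
\|[T]w\|^2\le\sum_k\beta(\sigma_k)|w_k|^2+C\|w\|_+^2 .
$$

Therefore

$$
\begin{aligned}
\|[T]w+e''\|^2&\le\|[T]w\|^2+2\|[T]w\|_+\|e''\|_-+\|e''\|_-^2\\
&\le\sum_k\big(\beta(\sigma_k)+C\varepsilon_k\big)|w_k|^2+C\|d\|^2 .
\end{aligned}
$$

This gives $\|P\zeta\|\le\max_\sigma(\beta+C\varepsilon)^{1/2}\|w\|+C\|d\|$. Letting $\tau\to\infty$ proves (4). ∎

**Remark 1.** Suppose that $\Sigma$ is a compact set of stabilizing matrices, $Z$ is the identity map and $\varepsilon$ is constant. Then (9) implies (10) with tolerance $3\varepsilon$. The theorem then says that the conclusion of the Kalman conjecture holds for a map that is close enough, on every ball, to an affine map with slope in $\Sigma$. The slopes on different balls may be far apart.

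### B. Construction of Flat Barriers

**Lemma VI.3.** Let $q=1$ and let $\Gamma$ be a Lipschitz path. There are $\varepsilon_0$ and $C$, depending only on $\Phi^0$ and $\Gamma$, with the following property. For every tolerance $\varepsilon$ of size $\varepsilon_0$ on $[0,1]$, there is $\Phi\in\mathcal B$ whose map $\psi$ is $C\varepsilon$-flat along $\Gamma$ and which satisfies

$$
\Phi=\Phi^0\quad\text{on }|U|\le e^{-5L},\qquad L=\int_0^1\frac{d\sigma}{\varepsilon(\sigma)}. \tag{16}
$$

*Proof.* See Appendix B. ∎

The construction makes $\nabla\psi(p)$ follow $\Gamma$ at speed $\varepsilon$ as a function of $\ln|p|$.

## VII. Optimal Robustness of Barrier MPC

### A. The Optimal Gain and Margin

**Theorem VII.1.** In the setting of Section III, for every partition and every $\Phi^0\in\mathcal B$,

$$
\inf_{\Phi\in\mathcal B_0}\gamma(\Phi)=\lim_{\rho\downarrow0}\gamma_\rho=\gamma_\star .
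$$

In particular, some $\Phi\in\mathcal B_0$ has finite gain if and only if some path has only stabilizing values.

*Proof.* Theorem V.2 gives $\gamma_\rho\ge\inf_{\mathcal B_0}\gamma(\Phi)\ge\gamma_\star$.

Let $\gamma_\star<\gamma<\infty$, and choose a path on which $g<\gamma$. The set $\{g<\gamma\}$ is relatively open and each $\mathcal E_i$ is convex. We may therefore take every $\Gamma_i$ to be piecewise linear. The constant $\beta=\gamma^2$ is a certified level along $\Gamma$.

For small $\rho$, apply Lemma VI.3 to each block with the constant tolerance $\varepsilon=5/\ln(1/\rho)$. The sum of the resulting barriers agrees with $\Phi^0$ on $|U|\le\rho$. Its map $\psi$ is $C\varepsilon$-flat along $\Gamma$, with $\sigma(r)=(\sigma_1(r),\dots,\sigma_q(r))$. Theorem VI.2 gives $\gamma_\rho^2\le\gamma^2+C/\ln(1/\rho)$. Let $\rho\downarrow0$ and then $\gamma\downarrow\gamma_\star$. ∎

**Corollary 1.** $\sup_{\Phi\in\mathcal B_0}b(\Phi)=1/\gamma_\star$. The value is unchanged if $\Delta$ is restricted to $\mathbf{RH}_\infty$.

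*Proof.* The small-gain theorem and (4) give $b(\Phi)\ge1/\gamma(\Phi)$.

Conversely, suppose that $\Phi\in\mathcal B_0$ tolerates all $\Delta\in\mathbf{RH}_\infty$ of norm at most $b>0$. Linearize as in Theorem V.2. The choice $\Delta=0$ shows that all Jacobians $Z$ are stabilizing, with a uniform bound $c$ as in Lemma V.1.

Suppose $bg(Z)>1$ for one of them. Apply the standard converse small-gain construction [24] to $z^{-1}T_Z$ and absorb the delay into the perturbation. This gives a strictly proper $\Delta\in\mathbf{RH}_\infty$ with $\|\Delta\|_\infty\le b$ such that $I-\Delta T_Z$ is singular somewhere on the unit circle. The linearized map $w_0\mapsto w$ is then unbounded, a contradiction. Lemma V.1 now gives $\gamma_\star\le1/b$. ∎

**Corollary 2.** For box constraints and coordinatewise barriers, that is, for $q=n$,

$$
\inf_{\Phi\in\mathcal B_0}\gamma(\Phi)=\max\{g(Z):Z\text{ diagonal},\ 0\preceq Z\preceq Z^0\}.
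$$

*Proof.* Every $\Gamma_i$ covers the interval $[0,Z_i^0]$, and the straight segment covers nothing else. ∎

In this case the barriers of Lemma VI.3 do not depend on $G$ or $H$. One family of barriers thus approaches the optimum for every stable plant.

The internal model structure has $G_{22}=0$. By the Youla parametrization, every linear controller that stabilizes a stable plant is the small-signal law of such a loop. One takes $U$ to be the current input, and $\theta$ to be $X_0^{-1}$ times the Youla parameter applied to the difference between plant and model outputs.

**Corollary 3.** If $q=1$ and $G_{22}=0$, then

$$
\inf_{\Phi\in\mathcal B_0}\gamma(\Phi)=\max\{\|T_{Z^0}\|_\infty,\ \|G_{11}\|_\infty\}.
$$

Consider any causal controller $\theta\mapsto U$ with values in $\mathcal U$ that maps $0$ to $0$ and has derivative $X_0$ there on every finite horizon. Its gain from $w$ to $\zeta$ is at least this value, even at zero offset.

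*Proof.* With $t=1-\sigma$, the path

$$
\Gamma(\sigma)=t\,(D_0+(1-t)H+tI)^{-1} \tag{17}
$$

has $X(\Gamma(\sigma))=tX_0$. Along it $T$ is affine in $\sigma$, so $g$ is convex and has its maximum at an endpoint. Every path contains both endpoints, which proves the formula.

For the second assertion, scale $w$ by $\alpha$ on a finite horizon. Then $\zeta/\alpha$ tends to $T_{Z^0}w$ as $\alpha\to0$. It tends to $G_{11}w$ as $\alpha\to\infty$, because $U$ is bounded. ∎

**Remark 2.** The same scaling argument gives the lower bound $\max\{g(Z^0),g(0)\}$ at zero offset for every $G$. Nonzero offsets are used only to account for the remaining points of a path.

**Remark 3.** By the bounded real lemma, $\{g<\gamma\}$ is semialgebraic. Suppose that $G$, $H$, $D_0$ and $\gamma$ are given by rational data. The existence of $\Phi\in\mathcal B_0$ with $\gamma(\Phi)<\gamma$ is then decidable, by Theorem IV.2 when $q=1$ and by Corollary 2 and quantifier elimination when $q=n$. This design question contrasts with the verification question of [6].

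### B. The Size of the Unmodified Region

**Theorem VII.2.** Let $q=1$. The following hold for all sufficiently small $\rho$, with constants independent of $\rho$.

(a) If some path has $\max_\sigma g(\Gamma(\sigma))=\gamma\in(0,\infty)$, then $\gamma_\rho\le\gamma+C/\ln(1/\rho)$.

(b) Suppose that $g(Z^0)<\infty$ and that some real analytic path satisfies $g(\Gamma(\sigma))\le g(Z^0)-c\sigma$ on $[0,1]$, with $c>0$. Then $\gamma_\star=g(Z^0)$, and $\gamma_\rho\le\gamma_\star+C\rho^\kappa$ for some $\kappa>0$.

(c) There is a scalar loop for which the infimum in (8) is attained, $\gamma_\star=1$, and $\gamma_\rho\ge1+c/\ln(1/\rho)$ for some $c>0$.

*Proof.* For (a) and (b) see Appendix C.

For (c), take $\mathcal U=[-1,1]$, $H=1$ and $\Phi^0=-\frac12\ln(1-U^2)$, so that $X_0=1/2$. Let

$$
G=\begin{bmatrix}z^{-1}&z^{-2}-1\\1&z^{-1}\end{bmatrix}.
$$

Then $T=(z^{-1}-X)/(1-Xz^{-1})$ is stable and all-pass for $0\le X\le1/2$. Hence $\gamma_\star=1$, and the straight path attains it.

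Let $\Phi\in\mathcal B$ agree with $\Phi^0$ on $[-\rho,\rho]$, where $\rho\le1/2$. For $a>0$ put $y(a)=\phi(a)/a\in(0,1]$. At zero offset and with $d=0$, the input

$$
w=(a,\ 2a-\phi(a),\ -\phi(2a),\ 0,\dots)
$$

gives $\theta=(a,2a,0,\dots)$ and $\zeta=(-\phi(a),\ a-\phi(2a),\ 2a,\ 0,\dots)$. Thus

$$
\|\zeta\|^2-\|w\|^2=4a^2\big(y(a)-y(2a)\big),\qquad \|w\|^2\le9a^2 .
$$

Since $\gamma(\Phi)\ge1$, it follows that $y(a)-y(2a)\le\frac94(\gamma(\Phi)^2-1)$.

The point $U=\phi(\rho)$ lies in $[0,\rho]$, so $y(\rho)=(1-U^2)/(2-U^2)\ge3/7$. On the other hand $y(a)\le1/7$ for $a\ge7$. Summing over $a=2^j\rho$ gives

$$
\gamma(\Phi)^2\ge1+\frac1{8\lceil\log_2(7/\rho)\rceil}.\qquad∎
$$

**Remark 4.** In the worst case, an excess gain of $\delta$ therefore forces $\rho$ to be exponentially small in $1/\delta$, whichever barrier is used. By (17), the polynomial bound (b) applies to every internal model loop with $\|G_{11}\|_\infty<\|T_{Z^0}\|_\infty$. This includes weighted additive uncertainty with $T_{Z^0}\ne0$, for which $G_{11}=0$.

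## VIII. Illustrative Examples

The first two examples have $\mathcal U=[-1,1]$. For $0<\mu<1/2$, let $\phi_\mu$ be (1) with $H=1-2\mu$ and the logarithmic barrier $\Phi^0=-\mu\ln(1-U^2)$. Let $\phi_0$ be the hard-constrained controller, which is a unit saturation. All these controllers have small-signal gain one. The optimality condition gives

$$
\phi_\mu(\theta)/\theta\ge1-\phi_\mu(\theta)^2\qquad(\theta>0). \tag{18}
$$

### A. Stabilization Beyond the Slope-Restricted Class

Take $G_{22}=-3.6z/(z-0.9)^2$, a multiple of a standard multiplier benchmark [25]. This loop arises from horizon-one state-feedback MPC. For $0<c^2<H$, use the plant $y=z^{-1}(c-G_{22}/c)u$ and the cost $\frac12y_{k+1}^2+\frac12(H-c^2)u_k^2$.

For $0\le X\le1$, the characteristic polynomial $z^2+(3.6X-1.8)z+0.81$ has both roots of modulus $0.9$. By Theorem VII.1, each logarithmic barrier can therefore be reshaped to give finite gain.

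Without reshaping, every $\phi_\mu$ with $0\le\mu<1/2$ sustains an oscillation. We seek a periodic solution, as in [5]. Put $\nu=19/360$. The sequence $\theta=(a,b,-a,-b,\dots)$ solves the loop equation if

$$
\phi_\mu(a)=a/2-\nu b,\qquad \phi_\mu(b)=b/2+\nu a .
$$

For $0<y<1$, let $\Theta(y)$ be the positive solution of $\phi_\mu(\theta)/\theta=y$. It is continuous and strictly decreasing, and (18) gives $\sqrt{1-y}/y\le\Theta(y)\le1/y$. With $x=a/b$, it suffices to solve

$$
\Theta(1/2-\nu/x)=x\,\Theta(1/2+\nu x).
$$

At $x=1$ the left side is larger. At $x=3$ it is below $2.1$, while the right side exceeds $2.6$. A solution therefore exists.

Starting this orbit at $k=0$ requires only an exponentially decaying $d$, so the gain is infinite. In particular, no test valid for all nonlinearities with slope in $[0,1]$ can certify the reshaped controller.

### B. Unbounded Loss of Margin

Take $G_{11}=G_{22}=0$ and $G_{12}=G_{21}^{-1}=(1-rz^{-1})^2$, with $0<r<1$. This is an internal model loop with weighted additive uncertainty. Here $T=X$, so $\gamma_\star=1$ for every $r$.

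Choose $w$, supported on $0\le k\le N+2$, so that $\theta_k=2k^2(k-N)/N^2$ on that interval. As $r\to1$, $w$ tends to the second difference of $\theta$, whose norm is $O(N^{-1/2})$. We have $U_N=0$, and (18) gives $U_{N+1}\ge3/4$. Hence $|\zeta_{N+2}|\ge3r/2-1$. Since $N$ is arbitrary, the gain under $\phi_\mu$ tends to infinity as $r\to1$, uniformly in $\mu$.

### C. The Benefit of Coupling

Take $\mathcal U=[-1,1]^2$, $H=D_0=I/2$ and

$$
G_{22}=2z^{-1}\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.
$$

For $X=\operatorname{diag}(x_1,x_2)$ we have $\det(I-G_{22}X)=1-2(x_1-x_2)z^{-1}$. The gain $\operatorname{diag}(1,0)$ is destabilizing, so by Corollary 2 no coordinatewise barrier in $\mathcal B_0$ has finite gain. All gains $tI$ are stabilizing, so by Theorem VII.1 some coupled barrier on the same box does.

## IX. Conclusion

For stable linear plants with time-invariant compact convex input constraints, the best offset-uniform margin over all barriers with a given small-signal gain is determined by linear loops alone. It can be approached by reshaping any initial barrier, but it need not be attained.

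Reshaping detunes the controller well before the constraints are reached, and Theorem VII.2(c) shows that this cannot be avoided in general. The results concern the choice of the barrier and do not give an exact test for a prescribed one. We have not bounded the self-concordance parameter of the reshaped barriers, and state constraints and unstable plants are not covered.

## Appendix A: Proof of Lemma VI.1

Let $\alpha$ be a decay rate for both symbols, and take $\varepsilon_0\le\alpha/4$. Since $\varepsilon_{k\pm1}\le(1+\varepsilon_0)\varepsilon_k$,

$$
\varepsilon_l\le e^{\varepsilon_0|k-l|}\varepsilon_k,\qquad |\sigma_l-\sigma_k|\le|k-l|\,e^{\varepsilon_0|k-l|}\varepsilon_k .
$$

The $(k,l)$ entries of $[a]$ and $[a]^*$ are at most $Ce^{-\alpha|k-l|}$. They still decay exponentially after multiplication by $(\varepsilon_k/\varepsilon_l)^{\pm1/2}$. Young's inequality gives the three norm bounds.

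The $(k,l)$ entries of the two error operators are

$$
\sum_ma_{k-m}(\sigma_k)\big(b_{m-l}(\sigma_m)-b_{m-l}(\sigma_k)\big)\qquad\text{and}\qquad a_{l-k}(\sigma_l)^*-a_{l-k}(\sigma_k)^* .
$$

Each is bounded by

$$
C\varepsilon_ke^{-\alpha|k-l|/2}\le C\sqrt{\varepsilon_k\varepsilon_l}\;e^{-\alpha|k-l|/4}.
$$

Young's inequality now gives (11). ∎

## Appendix B: Proof of Lemma VI.3

*Step 1: the schedule.* We have $L\ge1/\varepsilon_0$, so $L$ is large. Put $\underline\varepsilon=\min\varepsilon$. An interval of length $1/2$ adjacent to a minimizer gives $L\ge\int_0^{1/2}(\underline\varepsilon+t)^{-1}dt$. Hence $\underline\varepsilon\ge e^{-L}/2$.

Define $s:\mathbb R\to[0,1]$ by $s=0$ on $(-\infty,-3L]$, by $s'=\varepsilon(s)$ on $[-3L,-2L]$, and by $s=1$ on $[-2L,\infty)$. It is continuous by the definition of $L$. Put $h=\varepsilon\circ s$. Almost everywhere $0\le s'\le h$ and $|h'|\le\varepsilon_0h$, so

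$$
h(\ell')\le e^{|\ell-\ell'|/4}h(\ell),\qquad |s(\ell')-s(\ell)|\le|\ell-\ell'|\,e^{|\ell-\ell'|/4}h(\ell). \tag{19}
$$

*Step 2: a convex potential.* Choose $\lambda>0$ with $\lambda I\preceq Z^0\preceq(1-\lambda)I$. For a constant $K$ with $K\varepsilon_0\le1/2$, put

$$
Y_1=(1-Kh)\Gamma(s)+KhZ^0 .
$$

Then $K\lambda hI\preceq Y_1\preceq(1-K\lambda h)I$ and $|Y_1'|\le(1+\operatorname{Lip}\Gamma)h$.

Let $Y$ be the convolution of $Y_1$ with a fixed smooth probability density supported in $[-1,1]$. By (19),

$$
|Y-Y_1|+|Y'|+|Y''|\le C_1h,
$$

where $C_1$ does not depend on $K$. Define $f(\xi)=\frac12\xi^TY(\ln|\xi|)\xi$. With $u=\xi/|\xi|$,

$$
\nabla^2f=Y+Y'uu^T+uu^TY'+\tfrac12(u^TY'u)(I-2uu^T)+\tfrac12(u^TY''u)uu^T .
$$

Hence $|\nabla^2f-Y_1|\le4C_1h$. Fix $K=(4C_1+1)/\lambda$ and reduce $\varepsilon_0$ accordingly. With $h$ and $s$ evaluated at $\ln|\xi|$, we obtain

$$
hI\preceq\nabla^2f(\xi)\preceq(1-h)I,\qquad |\nabla^2f(\xi)-\Gamma(s)|\le Ch. \tag{20}
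$$

Put $R=e^{1-2L}$ and $\eta=K\varepsilon(1)\le1/2$. Then

$$
f(\xi)=\tfrac12\xi^TZ^0\xi\quad\text{for }|\xi|\le e^{-3L-1},\qquad f(\xi)=\tfrac\eta2\xi^TZ^0\xi\quad\text{for }|\xi|\ge R .
$$

In particular, $f$ is smooth and strongly convex on $\mathbb R^n$.

*Step 3: the barrier.* Let $F$ be the convex conjugate of $f$, which is also smooth. Write $\xi=\nabla F(U)$. By (20),

$$
\underline\varepsilon|\xi|\le|U|\le|\xi|,\qquad \nabla^2F(U)=\nabla^2f(\xi)^{-1}\succeq(1+\underline\varepsilon)I .
$$

Define

$$
\Phi(U)=\Phi^0(U)+F(U)-\tfrac12U^T(I+D_0)U. \tag{21}
$$

If $|U|\le e^{-5L}$, then $|\xi|\le2e^{-4L}<e^{-3L-1}$. The last two terms of (21) then cancel, which proves (16).

Call $U$ *inner* if $|\xi|\le R$, and *outer* otherwise. The inner set is compact and lies in the ball $|U|\le R$. For large $L$ this ball lies in $\operatorname{int}\mathcal U$, and on it the matrix $N=\nabla^2\Phi^0(U)-D_0$ satisfies $|N|\le CR\le\underline\varepsilon/2$. On the inner set, therefore,

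$$
\nabla^2\Phi=\nabla^2F-I+N\succeq\underline\varepsilon I/2,
$$

and (2) holds there by compactness.

On the outer set, $\Phi-\Phi^0$ is the convex quadratic $\frac12(\eta^{-1}-1)U^T(I+D_0)U$. Adding it leaves third derivatives unchanged, increases the Hessian, and changes the gradient by a bounded vector. Since $\nabla^2\Phi^0$ is uniformly positive definite, (2) holds there too. Thus $\Phi\in\mathcal B$.

*Step 4: the Jacobian.* We claim that

$$
|\nabla\psi(p)-\Gamma(s(\ln|p|))|\le Ch(\ln|p|)\qquad(p\ne0). \tag{22}
$$

If $U=\psi(p)$, then (21) gives $p=\xi+\nabla\Phi^0(U)-D_0U$.

For inner $U$ we have $|p-\xi|\le|\xi|/2$ and $\nabla\psi(p)^{-1}=\nabla^2f(\xi)^{-1}+N$. Hence

$$
|\nabla\psi(p)-\nabla^2f(\xi)|=|\nabla\psi(p)\,N\,\nabla^2f(\xi)|\le\underline\varepsilon/2,
$$

and (22) follows from (19) and (20).

For outer $U$ we have $|\nabla\psi(p)|\le\eta$ and $U=\eta Z^0\xi$. Also $U^T\nabla\Phi^0(U)\ge0$ and $U^TD_0U\le\eta U^T\xi$. Thus

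$$
U^Tp\ge\tfrac12U^T\xi\ge\tfrac\lambda2|U||\xi|,
$$

so $|p|\ge\lambda R/2$. Consequently $\ln|p|$ is within a fixed distance of the half-line $[-2L,\infty)$, on which $\Gamma(s)=0$ and $h=\eta/K$. Again (19) gives (22).

*Step 5: flatness.* Given $\bar p$ and $r$, put $m=|\bar p|+r$ and $\sigma(r)=s(\ln m)$. Changing $r$ by a factor of at most two changes $\ln m$ by at most $\ln2$. So (19) gives (10) with tolerance $C\varepsilon$.

By (19) and (22),

$$
|\nabla\psi(p)-\Gamma(\sigma(r))|\le C\varepsilon(\sigma(r))\,(m/|p|)^{1/2}\qquad(0<|p|\le m).
$$

Integrate $(m/|p|)^{1/2}$ with respect to arclength along the segment from $\bar p$ to $\bar p+v$, where $|v|\le r$.

If $|\bar p|\ge2r$, then $|p|\ge m/3$ on the segment, and the integral is at most $\sqrt3\,r$. Otherwise $m\le3r$. Measuring arclength $t$ from the point of the line nearest the origin gives $|t|\le|p|\le m$. The integral is then at most

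$$
\int_{-m}^m(m/|t|)^{1/2}dt=4m\le12r .
$$

This proves (9) with tolerance $C\varepsilon$. ∎

## Appendix C: Proof of Theorem VII.2(a) and (b)

*Part (a).* We find a Lipschitz path along which the level $\gamma^2$ itself is certified.

Choose $\lambda<1$ that bounds the spectral radius of $A_Z$ along the given path. Put

$$
\chi_Z=\det(I-z^{-1}A_Z),\qquad V=[\,I\ \ z^{-1}I\ \cdots\ z^{-n_x}I\,]^T .
$$

Both $\chi_Z$ and $\chi_ZT_Z$ are polynomials in $z^{-1}$ of degree at most $n_x$. Their coefficients are continuous rational functions of $Z\in\mathcal E$.

Let $\mathcal K$ be the set of pairs $(Z,Q)$ such that $Z\in\mathcal E$, the spectral radius of $A_Z$ is at most $\lambda$, $Q=Q^*\succeq0$, and

$$
|\chi_Z|^2(\gamma^2I-T_Z^*T_Z)=V^*QV\qquad(|z|=1).
$$

This set is closed and semialgebraic. It is bounded, because $\operatorname{tr}Q$ is the mean over the circle of the trace of the left side. Its fibers over $Z$ are convex, and by Theorem IV.1 they are nonempty along the given path.

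The part of $\mathcal K$ lying over the image of that path is compact and projects onto a connected set with connected fibers. It is therefore connected. Theorem IV.2 yields a Lipschitz curve $(\Gamma(\sigma),Q(\sigma))$ in $\mathcal K$ with $\Gamma(0)=Z^0$ and $\Gamma(1)=0$.

Along this curve, (12) holds with $\beta=\gamma^2$ and $W=V/\chi_{\Gamma(\sigma)}$. Lemma VI.3 with $\varepsilon=5/\ln(1/\rho)$ and Theorem VI.2 give $\gamma_\rho^2\le\gamma^2+C/\ln(1/\rho)$. Since $\gamma>0$, part (a) follows.

*Part (b).* Every path starts at $Z^0$, so the hypothesis gives $\gamma_\star=g(Z^0)\ge c$. Put $c'=c\gamma_\star/2$ and $\beta(\sigma)=\gamma_\star^2-c'\sigma$. On the unit circle,

$$
a(\sigma):=\beta(\sigma)I-T^*T\succeq c'\sigma I .
$$

For a small $\sigma_1>0$ define

$$
\hat a(\sigma)=\begin{cases}a(0)+\dfrac{\sigma_1}{\sigma}\big(a(\sigma)-a(0)\big),&\sigma\le\sigma_1,\\[2mm] a(\sigma),&\sigma\ge\sigma_1,\end{cases}
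$$

extended by continuity at $\sigma=0$. This function is continuous, and it is real analytic on each of the two closed intervals. On the first interval $\hat a(\sigma)=a(\sigma_1)+O(\sigma_1^2)$. Hence $\hat a\succ0$ everywhere if $\sigma_1$ is small, and $\hat a^{1/2}$ is a symbol.

With $t=\min\{1,\sigma/\sigma_1\}$ we have $a=(1-t)a(0)+t\hat a$. Theorem IV.1, applied to $|\chi_{Z^0}|^2a(0)$, gives $a(0)=W_0^*W_0$ for a symbol $W_0$. Thus $\beta$ is certified by

$$
W=\begin{bmatrix}W_0\\ \hat a^{1/2}\end{bmatrix},\qquad Q=\operatorname{diag}\big((1-t)I,\ tI\big).
$$

Take $\varepsilon(\sigma)=5\kappa(\delta+\sigma)$, where $0<\delta\le1$ and $\kappa>0$ is small and fixed. Lemma VI.3 and Theorem VI.2 give a barrier with

$$
\gamma(\Phi)^2\le\max_\sigma\big(\gamma_\star^2-c'\sigma+C\kappa(\delta+\sigma)\big)\le\gamma_\star^2+c'\delta .
$$

By (16), it agrees with $\Phi^0$ on the ball of radius $\rho=(\delta/(1+\delta))^{1/\kappa}$. Every small $\rho$ has this form, and $\delta\le2\rho^\kappa$. This proves (b). ∎
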